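# Optimal Hierarchical Label Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many label queries are needed to label a sample of size $n$ within error $\epsilon$, given a hierarchical clustering of the sample. Previous guarantees for this problem charge at least $1/\epsilon$ queries to each cluster. We give a procedure that pays for its confidence once, for the whole sample. In the data-dependent setting of Kpotufe, Urner and Ben-David (2015), it replaces the term $2^{\kappa l}(2\kappa l)\,n\epsilon$ of their main bound by $O(2^{\kappa l}+\ln(1/\delta)/\epsilon)$, and raises the tolerated noise rate from $\epsilon/162$ to any fixed fraction of $\epsilon$ below one.

We prove lower bounds that match up to constants, for arbitrary sequences of level sizes and impure masses. We also determine the minimax cost of labeling under Probabilistic Lipschitzness. It is polynomially smaller than the known bounds, and is attained with no restriction on the complexity of the clusters.

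## 1. Introduction

Suppose we hold an unlabeled sample $X_{1:n}$, whose binary labels $Y_{1:n}$ can be bought one at a time. We want to recover all but a fraction $\epsilon$ of these labels at small cost. A hierarchical clustering of the sample helps when most of its clusters, at some coarse level, are dominated by one label. Since we cannot know beforehand whether this is so, the procedure should be *safe*: a poor clustering may increase its cost, but not its error.

The usual way to achieve safety is to test clusters for purity and split those that fail (Dasgupta and Hsu, 2008; Urner et al., 2013; Kpotufe et al., 2015). Each test takes about $1/\epsilon$ labels. This certifies more than the problem asks, since only the total error has to be small. We analyze a different scheme:

> Label each cluster by a vote of constant size. Use a sample of the resulting mistakes to choose a scale at which they are easy to locate, and correct them at that scale. Test the labeling as a whole, and double the budget if it fails.

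### Background and Overview of Results

Dasgupta and Hsu (2008) show that a nearly pure pruning $P$ of the tree leads to a cost of about $|P|/\epsilon$. Urner et al. (2013) consider deterministic labels and trees fixed in advance. Up to logarithms, their bound is $\inf_l\{k_l/\epsilon+n\Gamma_l\}$, where $k_l$ is the number of clusters at level $l$ and $\Gamma_l$ bounds the mass of the impure ones. Kpotufe et al. (2015, Theorem 7) allow noise and data-dependent trees. If $k_l\le 2^{\kappa l}$, the clusters have VC dimension $V$, and $n\ge 81(16V\ln 2n+\ln(8/\delta))/\epsilon^2$, their bound has order

$$\inf_{l\ge1}\ \big\{2^{\kappa l}(2\kappa l)\,n\epsilon+n\Gamma_l\big\}.\tag{1}$$

Here a cluster counts as impure when its minority label has probability above $\epsilon/162$.

Our bound (Theorem 5) has the form

$$\frac{\ln(1/\delta)}{\epsilon}+\inf_l\Big\{k_l+\Big(n+\frac{k_l}{\epsilon}\Big)\Gamma_l\Big\},\tag{2}$$

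and the terms in $\Gamma_l$ disappear once $\Gamma_l$ is a small fraction of $\epsilon$. For fixed trees it holds at every level, with an extra doubly logarithmic term if $n<\epsilon^{-2}$. For data-dependent trees it holds at every level where (1) is not already of order $n$. Both cases follow from a guarantee for arbitrary samples, trees and labels (Theorem 7), which also recovers the bound for prunings.

Theorem 9 shows that every term of (2) is necessary. This includes $k_l\Gamma_l/\epsilon$, which is the cost of finding out which clusters are impure.

Under Probabilistic Lipschitzness with exponent $\alpha$, the bound of Urner et al. (2013) becomes $\epsilon^{-1}(\epsilon n)^{\kappa/(\kappa+\alpha)}$ up to logarithms. Kpotufe et al. (2015) obtain the same exponent for $n\approx\epsilon^{-2}$. We show (Theorem 11) that the minimax cost at constant confidence has order

$$\epsilon^{-1}\min\{\epsilon n,\ \epsilon^{-\kappa/\alpha}\}^{(1-\alpha/\kappa)_+}.$$

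For example, when $n=\epsilon^{-2}$ and $\alpha=\kappa$, the cost falls from $\epsilon^{-3/2}$ to $\epsilon^{-1}$.

Among later work, the closest in method is that of Kontorovich et al. (2018). They vote in the cells of a net and estimate the error by sampling, so their cost is also additive in the number of cells and the inverse error, up to logarithms. Their error is within a constant factor of a compression bound, whereas we must reach a prescribed $\epsilon$ even when the votes do not. Dasgupta and Freund (2023) use overlapping regions to recover Bayes-optimal labels under a query budget. Candès et al. (2025) seek the same error guarantee as we do, starting from a trained predictor with uncertainty scores.

Several of our ingredients are borrowed. Budget doubling with a test on fresh samples is standard. Reading a whole cell after a sample reveals a defect is the rectifying inspection of Dodge and Romig (1941). Laying a tree out on a line is familiar from graph prediction (Herbster et al., 2008). The main new step in the procedure is the choice of scale, for which we evaluate all candidate scales at the cost of using one.

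## 2. Preliminaries

Throughout, $0<\epsilon,\delta<1/2$, and $a\triangleq\epsilon n$ is the number of mistakes allowed. We write $[g]_t\triangleq g\cdot\mathbb 1\{g>t\}$ and $\log_2^+x\triangleq\max\{0,\log_2x\}$. The pairs $(X_i,Y_i)$ are i.i.d. from a distribution $P_{X,Y}$ with marginal $\mu$. The space $\mathcal X$ is a subset of diameter at most 1 of a separable normed space. All sets considered are assumed measurable. Definitions 1 and 2 follow Kpotufe et al. (2015).

### 2.1. Hierarchical partitioning procedures

**Definition 1.** A *hierarchical-clustering procedure* uses $X_{1:n}$ and independent random bits $\rho$ to produce levels $T_0,T_1,\dots$, with $|T_0|=1$. Level $T_l$ consists of disjoint subsets of $\mathcal X$ of diameter at most $2^{-l}$, each of which meets the sample. They cover the sample, and the partition they induce on it refines that of the previous level.

- The tree has *growth rate* $\kappa\ge1$ if $|T_l|\le2^{\kappa l}$ for all $l$.
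- Let $\mathcal C(\rho)$ be the class of all clusters that can be produced with bits $\rho$. The procedure has *VC-cluster dimension* $V\ge1$ if $\mathrm{VC}(\mathcal C(\rho))\le V$ with probability at least $1-\delta$.
- The tree is *fixed* if there are nested finite partitions $\mathcal P_l$ of $\mathcal X$, chosen in advance, such that $T_l$ consists of the cells of $\mathcal P_l$ that meet the sample.

Once the sample is given, we identify a cluster with the indices it contains. We number the sample in depth-first order, so that every cluster is an interval of $\{1,\dots,n\}$. A *cut* of a partition into intervals is a pair of consecutive indices that it separates.

### 2.2. Distributional properties

**Definition 2 (Impure mass).** Fix $0<\sigma<1$. A set $C$ is *impure* if $\mu(C)>0$ and both labels have conditional probability greater than $\sigma\epsilon$ on $C$. Let $\mathcal U_l$ be the union of the impure sets in $\bigcup_\rho\mathcal C(\rho)$ of diameter at most $2^{-l}$, and let $\Gamma_l\triangleq\mu(\mathcal U_l)$.

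In the notation of Kpotufe et al. (2015), $\Gamma_l=\Gamma(1/2-\sigma\epsilon,2^{-l})$. They use $\sigma=1/162$. Increasing $\sigma$ can only decrease $\Gamma_l$.

**Definition 3 (Safe labeler).** A *labeler* sees the sample and the tree, requests labels adaptively, and outputs a labeling of the sample. It is *safe* if, for every sample, tree and label vector $y\in\{0,1\}^n$, its output has at most $\epsilon n$ mistakes with probability at least $1-\delta$.

Repeated requests for one index are counted once, so no labeler makes more than $n$ requests.

## 3. Labeling Procedure

For an integer $1\le K\le n$, take the finest level of the tree with at most $K$ clusters, and add a cut after every multiple of $\lceil n/K\rceil$. Call the resulting partition $\Pi_K$. It satisfies

$$|\Pi_K|\le2K,\qquad |C|\le 2n/K\ \text{ for all } C\in\Pi_K,\qquad \Pi_K\text{ refines }T_l\text{ whenever }|T_l|\le K.\tag{3}$$

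To *draw* from a set is to pick a uniform index in it, independently of all other draws, and request its label. The routine $\mathrm{Check}(\hat y,Q)$ draws $Q$ indices from the whole sample. It accepts if at most $(1-\gamma)\epsilon Q$ of the draws are mistakes of $\hat y$.

---

**Algorithm 1** (input: the tree, $\epsilon$, $\delta$, and a tolerance $0<\theta<1$)

Set $\gamma=(1-\theta)/10$. Let $v$ be the least odd integer that is at least $2+6/\gamma^2$. Let $Q_0$ be the least power of two that is at least $6\ln(8/\delta)/(\gamma^2\epsilon)$.

**For** $Q=Q_0,2Q_0,4Q_0,\dots$, as long as $Q\le n$:

1. **Vote.** Label each cell of $\Pi_Q$ by the majority of $v$ draws from it. Call this labeling $\hat y$, and let $E$ be its (unknown) set of mistakes. If $\mathrm{Check}(\hat y,Q)$ accepts, return $\hat y$.

2. **Choose a scale.** Draw $I_1,\dots,I_Q$ from the whole sample. For each power of two $K\in[a,Q]$, set $m=Q/K$ and run the following trial.
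   - For each $j$ with $I_j\in E$, draw from the cell of $\Pi_K$ containing $I_j$, until a member of $E$ appears or $m$ draws have been made.
   - The scale $K$ *passes* if the whole trial finishes within $(1-4\gamma)\epsilon Qm$ draws. Abandon the trial if it would exceed this allowance.

   Choose the smallest $K$ that passes. If there is none, go to the next $Q$.

3. **Repair.** Make $Q/K$ draws from each cell of $\Pi_K$, and *flag* the cell if a draw lies in $E$. If the flagged cells hold more than $2Q$ points, go to the next $Q$. Otherwise request all their labels and correct $\hat y$ on them. If $\mathrm{Check}(\hat y,Q)$ accepts, return $\hat y$.

If no round returns, request and return all labels.

---

The procedure is given no information about $V$, $\kappa$ or $\Gamma_l$.

## 4. Results

### 4.1. Error bound

**Theorem 4 (Labeling error).** *Algorithm 1 is safe for every $0<\theta<1$.*

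The proof is in Appendix A.

### 4.2. Label query bound

Given $\sigma$, we set $\xi\triangleq(1-\sigma)/4$ and run Algorithm 1 with $\theta=\sigma+3\xi$. Let

$$W\triangleq V\ln(2n)+\ln(1/\delta),\qquad L\triangleq1+\log_2^+\frac1{\epsilon^2n}.$$

Note that $L=1$ when $n\ge\epsilon^{-2}$. The following is our main result. It is proved in Section 6.

**Theorem 5.** *There are constants $A,c>0$, depending only on $\sigma$, such that the following hold for every $n$, each with probability at least $1-5\delta$.*

*(a) If the procedure has VC-cluster dimension $V$, the number of labels requested by Algorithm 1 is at most*

$$A\left(\frac{\ln(1/\delta)}{\epsilon}+\inf_{l:\ |T_l|\le c\epsilon n/W}\Big\{|T_l|+n\,[\Gamma_l]_{\xi\epsilon/4}\Big\}\right).$$

*(b) If the tree is fixed and $|\mathcal P_l|\le k_l$, that number is at most*

$$A\left(\frac{\ln(L/\delta)}{\epsilon}+\inf_{l}\Big\{k_l+\Big(n+\frac{k_l}{\epsilon}\Big)[\Gamma_l]_{\xi\epsilon/4}\Big\}\right).$$

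The two parts have the same form, since $|T_l|/\epsilon=O(n)$ at the levels allowed in (a).

To compare (a) with (1), note that the sample size required for (1) gives $W\le\epsilon^2n$. Hence $\ln(1/\delta)/\epsilon\le n\epsilon$. Also, a level excluded from (a) has $|T_l|>c/\epsilon$, so its value in (1) exceeds $cn$. Our guarantee is therefore never worse than (1) by more than a constant factor.

It can be much better. Consider $2/\epsilon$ pure clusters of equal mass, where siblings carry opposite labels. The earlier procedure descends to these clusters and reads all $n$ labels, since each has mass below $\epsilon$. By Theorem 7 below, Algorithm 1 requests $O(\ln(1/\delta)/\epsilon)$ labels.

We derive Theorem 5 from a statement about a single sample. Let $\mathrm{err}(C)$ be the number of indices in $C$ that carry the less frequent label of $C$.

**Definition 6.** A *description* of a label vector consists of a level $l$, a partition $P$ of the indices into intervals, and a union $B$ of cells of $P$, such that

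$$\sum_{C\in P:\ C\cap B=\emptyset}\mathrm{err}(C)\le\theta a.$$

Its parameters are $k=|T_l|$, $b=|B|$, and the number $s$ of cuts of $P$ that are not cuts of $T_l$.

The basic case is $P=T_l$, where $s=0$. The labels in $B$ are arbitrary, and the other cells need only be nearly pure on average.

**Theorem 7 (Arbitrary samples).** *Fix any $0<\theta<1$, sample, tree, label vector and description. With probability at least $1-\delta$, Algorithm 1 requests at most*

$$\frac{A}{(1-\theta)^4}\left(k+b+\frac{kb}{\epsilon n}+\frac{s+\ln(L/\delta)}{\epsilon}\right)$$

*labels, where $A$ is a universal constant. If $k\le\epsilon n$ or $b=0$, then $L$ can be replaced by 1.*

The next lemma connects this theorem with distributional assumptions.

**Lemma 8.** *Let $g\ge0$, and divide the clusters of $T_l$ into good and bad ones. Suppose that*

$$\sum_{C\text{ good}}\mathrm{err}(C)\le(\sigma+2\xi)a,\qquad\sum_{C\text{ bad}}|C|\le2ng+\xi a/2.\tag{4}$$

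*Then there is a description with $k=|T_l|$, $s=0$ and $b\le4n[g]_{\xi\epsilon/4}$.*

*Moreover, suppose $a\ge12\xi^{-2}\ln(1/\delta)$, and the two sums are bounded by binomial variables with means at most $\sigma a$ and $ng$. Then (4) holds with probability at least $1-2\delta$.*

**Proof.** Take $P=T_l$. If $g\le\xi\epsilon/4$, the bad clusters hold at most $\xi a$ points, so $B=\emptyset$ is allowed. Otherwise they hold at most $4ng$ points, and we let $B$ be their union.

For the second claim use the Chernoff bound (Lemma 12). The first binomial exceeds $(\sigma+\xi)a$ with probability at most $e^{-\xi^2a/3}\le\delta$. The second exceeds $2\max\{ng,\xi a/4\}$ with probability at most $e^{-\xi a/12}\le\delta$. ∎

### 4.3. Lower bound

**Theorem 9.** *Let $\epsilon\le1/128$, $\delta\le1/8$ and $n\ge1/\epsilon$. Let $2\le k_1\le k_2\le\cdots$ be integers tending to infinity, and let $g_1,g_2,\ldots\in[0,1]$. There are a space and a fixed tree, with $|\mathcal P_l|\le k_l$ for $l\ge1$, with the following property.*

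*For every safe labeler there is a distribution with deterministic labels and $\Gamma_l\le g_l$ for all $l\ge1$, under which the labeler requests at least*

$$c\,\min\left\{n,\ \frac{\ln(1/\delta)}{\epsilon}+\inf_{l\ge1}\Big\{k_l+\Big(n+\frac{k_l}{\epsilon}\Big)[g_l]_{64\epsilon}\Big\}\right\}$$

*labels with probability at least $1/2$. Here $c>0$ is a universal constant.*

The proof is in Section 7. The cells of a fixed tree form a class of VC dimension at most 2, so the lower bound also applies under the assumptions of Theorem 5(a).

When $n\ge\epsilon^{-2}$, or more generally $\delta\le1/L$, Theorems 5(b) and 9 differ only in the leading constant and in the constant multiple of $\epsilon$ below which impure mass is ignored. Otherwise there is also an additive gap of $O(\epsilon^{-1}\ln\ln(1/\epsilon))$, which we do not close.

The range of $\sigma$ cannot be extended beyond 1. Suppose the labels are independent of $X$ and Bernoulli$(\sigma\epsilon)$, with $1<\sigma\le1/(2\epsilon)$. Then every $\Gamma_l$ is zero. However, each unrequested label is guessed wrongly with probability at least $\sigma\epsilon$, independently of the others. As $n\to\infty$, error $\epsilon$ therefore requires a fraction $1-1/\sigma-o(1)$ of all labels.

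## 5. Instantiation of results

### 5.1. The minimax rate under Probabilistic Lipschitzness

**Definition 10.** For $h:\mathcal X\to\{0,1\}$, let

$$\Lambda_h(r)\triangleq\mu\big\{x:\ \mu\{x':\|x-x'\|<r,\ h(x')\ne h(x)\}>0\big\}.$$

A distribution satisfies $\mathrm{PL}(\alpha)$ if some $h$ has $\mathbb P(h(X)\ne Y)\le\sigma\epsilon$ and $\Lambda_h(r)\le r^\alpha$ for all $0<r\le1$.

When $Y=h(X)$, this is the polynomial Probabilistic Lipschitzness condition of Urner et al. (2013).

**Theorem 11.** *Let $\alpha>0$, $\kappa\ge1$, and*

$$R\triangleq\min\left\{n,\ \frac1\epsilon\Big(\ln\frac1\delta+\min\{\epsilon n,\epsilon^{-\kappa/\alpha}\}^{(1-\alpha/\kappa)_+}\Big)\right\}.$$

*There are constants $A,c>0$, depending only on $\alpha,\kappa,\sigma$, such that the following hold.*

*(a) Suppose $\mathrm{PL}(\alpha)$ holds and the tree has growth rate $\kappa$. The tree may depend on $X_{1:n}$ in any way. Then Algorithm 1 requests at most $AR$ labels with probability at least $1-3\delta$.*

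*(b) Suppose $\kappa$ is an integer, $\epsilon\le1/128$, $\delta\le1/8$ and $n\ge1/\epsilon$. For every safe labeler there are a fixed tree of growth rate $\kappa$ and a $\mathrm{PL}(\alpha)$ distribution with $Y=h(X)$, under which it requests at least $cR$ labels with probability at least $1/2$.*

**Proof of (a).** We may assume $a\ge12\xi^{-2}\ln(1/\delta)$, since otherwise $n=O(R)$. Fix a level $l$, and let

$$G_l=\big\{x:\ \mu\{x':\|x-x'\|\le2^{-l},\ h(x')\ne h(x)\}>0\big\}.$$

Then $\mu(G_l)\le2^{-\alpha l}$. This is trivial for $l=0$, and follows otherwise by letting $r\downarrow2^{-l}$ in Definition 10.

Call a cluster of $T_l$ bad if $h$ is not constant on its sample points. By Fubini's theorem, almost surely no pair $i\ne j$ has $X_i\notin G_l$, $\|X_i-X_j\|\le2^{-l}$ and $h(X_i)\ne h(X_j)$. Hence every sample point of a bad cluster lies in $G_l$.

The two sums in (4) are therefore at most $|\{i:h(X_i)\ne Y_i\}|$ and $|\{i:X_i\in G_l\}|$. So Lemma 8 applies with $g=2^{-\alpha l}$. We choose $l$ as follows.

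- If $\alpha\ge\kappa$ or $a\ge\epsilon^{-\kappa/\alpha}$, take the least $l$ with $2^{-\alpha l}\le\xi\epsilon/4$. Then $b=0$ and $k=O(\epsilon^{-\kappa/\alpha})$.
- Otherwise take the largest $l$ with $2^{\kappa l}\le a$. Then $k\le a\le a^{1-\alpha/\kappa}/\epsilon$, and $b=O(na^{-\alpha/\kappa})=O(a^{1-\alpha/\kappa}/\epsilon)$.

In both cases Theorem 7 applies with $L$ replaced by 1, and gives the claim. ∎

Part (b) is proved in Section 7.2.

### 5.2. Practical trees and prunings

Kpotufe et al. (2015, Section 5.2) explain how RP-trees and randomly oriented $k$-d trees give growth rate $O(d\log d)$, with high probability, in doubling dimension $d$. Their guarantee also needs a bound on the VC dimension of the cells. Theorem 11(a) needs the growth rate alone. If that rate holds only with high probability, its failure probability is added to $3\delta$.

Theorem 7 also covers clusters taken from different levels, since every pruning $P$ is a partition into intervals. Taking $l=0$ gives the bound

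$$O\big((|P|+\ln(1/\delta))/\epsilon+b\big)$$

whenever $P$ has at most $\theta\epsilon n$ minority labels outside clusters of total size $b$. For $b=0$ this is a bound of the type proved by Dasgupta and Hsu (2008), with no dependence on the depth of $P$.

## 6. Analysis of the label query bounds

We use two standard tools. The first follows from the Bernstein and Chernoff inequalities.

**Lemma 12.** *Let $S$ be a sum of independent variables with values in $[0,w]$. Let $0\le u\le z$ and $0<\beta\le1$.*

- *If $\mathbb ES\le u$, then $\mathbb P(S\ge u+\beta z)\le e^{-\beta^2z/(3w)}$.*
- *If $\mathbb ES\ge u$, then $\mathbb P(S\le u-\beta z)\le e^{-\beta^2z/(2w)}$.*

**Lemma 13 (Relative VC bound; see Boucheron et al., 2005, Theorem 5.1).** *Let $\mathcal D$ be a class of sets of VC dimension at most $V$, and let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$. Set $\beta_n=4(V\ln(2n+1)+\ln(4/\delta))/n$. With probability at least $1-\delta$, every $D\in\mathcal D$ satisfies $\nu_n(D)\le\nu(D)+\sqrt{\nu(D)\beta_n}+\beta_n$.*

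By the AM–GM inequality, the conclusion implies

$$n\nu_n(D)\le(1+\xi)\,n\nu(D)+A_0W/\xi\tag{5}$$

for a universal constant $A_0\ge1$.

Now fix the sample, tree, labels and description of Theorem 7. Consider one round, with budget $Q_0\le Q\le n$, and write

$$\Phi\triangleq k+b+\frac{kb}{a}+\frac s\epsilon,\qquad\zeta\triangleq e^{-\gamma^2\epsilon Q/6}.$$

Since $n\ge Q_0$, we have $a>1$. By Lemma 12,

$$\text{Check rejects a labeling with at most }(1-2\gamma)a\text{ mistakes with probability at most }\zeta.\tag{6}$$

We first show that the vote is accurate outside $B$.

**Lemma 14 (Voting).** *If $Q\ge2\Phi/\gamma$, then $|E\setminus B|\le(1-7\gamma)a$ with probability at least $1-\zeta$.*

**Proof.** Since $Q\ge k$, the partition $\Pi_Q$ refines $T_l$. So at most $s$ of its cells straddle a cut of $P$, and these hold at most $2sn/Q\le\gamma a$ points. Every other point outside $B$ lies in a cell of $\Pi_Q$ that is contained in a cell of $P$ disjoint from $B$. Call such cells of $\Pi_Q$ *regular*. Splitting a cell cannot increase the total minority count, so $\sum_{C\text{ regular}}\mathrm{err}(C)\le\theta a$.

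Consider a cell with minority fraction $p\le1/2$, and let $t=1-2p$. By the Chernoff bound, the vote returns the minority label with probability at most $(4p(1-p))^{v/2}=(1-t^2)^{v/2}$. The expected fraction of mistakes in the cell is therefore at most

$$p+t(1-t^2)^{v/2}\le p+4p\,t\,e^{-t^2(v-2)/2}\le p\Big(1+\frac4{\sqrt{e(v-2)}}\Big)\le(1+\gamma)p.$$

The numbers of mistakes in the regular cells are independent and lie in $[0,2n/Q]$. Their sum has mean at most $(\theta+\gamma)a$. By Lemma 12 it is at most $(\theta+2\gamma)a$, except with probability $\zeta$. Adding the straddling cells gives $(\theta+3\gamma)a=(1-7\gamma)a$. ∎

Next condition on $E$. For a scale $K$, with $m=Q/K$, define $p_C\triangleq|E\cap C|/|C|$ and

$$\Psi_K\triangleq\frac1m\sum_{C\in\Pi_K}|C|\big(1-(1-p_C)^m\big)=\sum_{C\in\Pi_K}|E\cap C|\cdot\frac1m\sum_{i=0}^{m-1}(1-p_C)^i.\tag{7}$$

The two expressions agree term by term, so

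$$\Psi_K\le\sum_{C\in\Pi_K}\min\{|E\cap C|,\ |C|/m\}.\tag{8}$$

The next two lemmas are the core of the analysis. The single quantity $\Psi_K$ controls both the cost and the remaining error of a repair at scale $K$. It is also exactly what the trial measures.

**Lemma 15 (Repair).** *Let $K\in[a,Q]$ be a power of two with $\Psi_K\le(1-3\gamma)a$. With probability at least $1-2\zeta$, the cells flagged at scale $K$ hold at most $2Q$ points, and the unflagged cells hold at most $(1-2\gamma)a$ mistakes.*

**Proof.** The cells are flagged independently, with probabilities $1-(1-p_C)^m$. The number of flagged points has mean $m\Psi_K\le Qa/K\le Q$, and each cell contributes at most $2n/K\le2/\epsilon$. By Lemma 12 this number exceeds $2Q$ with probability at most $e^{-\epsilon Q/6}\le\zeta$.

Let $e_C=|E\cap C|$. Let $F_C=e_C$ if $C$ is unflagged, and $F_C=0$ otherwise. Set $\lambda=Q/(4n)$. By (3), $\lambda e_C\le mp_C/2$. Using $e^x-1\le xe^x$ and $e^{p}(1-p)\le1$, we get

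$$\mathbb Ee^{\lambda F_C}-1=(1-p_C)^m(e^{\lambda e_C}-1)\le\lambda e_C(1-p_C)^{m/2}\le\lambda e_C\cdot\frac1m\sum_{i=0}^{m-1}(1-p_C)^i.$$

The last step follows from the AM–GM inequality. By independence and (7), $\mathbb E\exp(\lambda\sum_CF_C)\le e^{\lambda\Psi_K}$. Markov's inequality now gives

$$\mathbb P\Big(\sum_CF_C\ge\Psi_K+\gamma a\Big)\le e^{-\lambda\gamma a}=e^{-\gamma\epsilon Q/4}\le\zeta.\qquad∎$$

**Lemma 16 (Choice of scale).** *All trials of a round together make at most $2Q$ draws. A scale with $\Psi_K\le(1-5\gamma)a$ fails with probability at most $\zeta$. A scale with $\Psi_K>(1-3\gamma)a$ passes with probability at most $\zeta$.*

**Proof.** The allowance for scale $K$ is at most $\epsilon Q^2/K$. Summed over powers of two $K\ge a$, this is at most $2\epsilon Q^2/a=2Q^2/n\le2Q$.

Fix $K$, and imagine that its trial runs to completion. Let $mZ_j$ be the number of draws made for $I_j$, with $Z_j=0$ if $I_j\notin E$. The $Z_j$ are i.i.d. with values in $[0,1]$. Given $I_j\in E\cap C$, the expected number of draws is $\sum_{i<m}(1-p_C)^i$. Hence, by (7),

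$$\mathbb E\sum_jZ_j=\frac{Q\Psi_K}n=\epsilon Q\,\frac{\Psi_K}a.$$

The scale passes exactly when $\sum_jZ_j\le(1-4\gamma)\epsilon Q$. Both claims follow from Lemma 12 with $z=\epsilon Q$ and $\beta=\gamma$. ∎

### 6.1. Proof of Theorem 7

If $n<Q_0$ the bound is immediate, so assume $n\ge Q_0$.

*Cost of a round.* A round spends at most $2vQ$ requests on voting, $3Q$ on choosing a scale, $4Q$ on repair, and $2Q$ on checks. So the rounds with budgets up to $Q$ cost at most $2(2v+9)Q$ in total.

*Success of a round.* Let $K^*$ be the least power of two that is at least $\max\{k,a\}$. If $b\le\gamma a$, set $J=0$. Otherwise let $J$ be the number of powers of two in $[a,K^*)$. We claim that a round with $2\Phi/\gamma\le Q\le n$ returns with probability at least $1-(J+5)\zeta$.

Condition on a vote that satisfies the conclusion of Lemma 14. If $b\le\gamma a$, then $|E|\le(1-6\gamma)a$, and the claim follows from (6).

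Suppose $b>\gamma a$. Since $K^*\le2(k+a)$,

$$Q\ge\frac{2b(k+a)}{\gamma a}\ge K^*\,\frac b{\gamma a}>K^*.$$

Thus $K^*$ is among the scales tried, and $m^*=Q/K^*\ge b/(\gamma a)$.

The partition $\Pi_{K^*}$ refines $T_l$. Each of its cells that meets $B$ either lies inside $B$ or is one of at most $s$ cells straddling a cut of $P$. These cells therefore hold at most $b+2sn/K^*$ points. In (8), use the second term of the minimum for them and the first term for all other cells. This gives

$$\Psi_{K^*}\le|E\setminus B|+\frac b{m^*}+\frac{2sn}Q\le(1-5\gamma)a.$$

By Lemma 16, except with probability $(J+1)\zeta$, the scale $K^*$ passes and no smaller scale with $\Psi_K>(1-3\gamma)a$ does. The chosen scale then satisfies the hypothesis of Lemma 15. The repair and the check use fresh draws, so by Lemma 15 and (6) the round returns except with a further probability $3\zeta$. Counting the failure probability of the vote proves the claim.

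*Conclusion.* Let $Q^*$ be the least power of two that is at least

$$\max\Big\{Q_0,\ \frac{2\Phi}\gamma,\ \frac6{\gamma^2\epsilon}\ln\frac{J+5}\delta\Big\}.$$

If $Q^*>n$, the procedure makes fewer than $Q^*$ requests. Otherwise it stops by round $Q^*$ with probability at least $1-\delta$, at cost $O(\gamma^{-2}Q^*)$.

If $k\le a$ or $b=0$, then $J=0$. In general,

$$J\le1+\log_2^+\frac{k\epsilon}{\epsilon^2n}\le k\epsilon+L.$$

Hence $J+5\le6L(1+k\epsilon)$, and $\epsilon^{-1}\ln(J+5)\le\epsilon^{-1}\ln(6L)+k$. Substituting into $Q^*$ gives the theorem. ∎

### 6.2. Proof of Theorem 5

Call a cluster bad if it is impure in the sense of Definition 2, and good otherwise. The bad clusters of $T_l$ lie inside $\mathcal U_l$. Every good cluster $C$ has a label $y_C$ with $P_{X,Y}(C\times\{y_C\})\le\sigma\epsilon\,\mu(C)$.

(a) Condition on bits $\rho$ with $\mathrm{VC}(\mathcal C(\rho))\le V$. Apply (5) to the two classes $\{C\times\{y\}:C\in\mathcal C(\rho)\}$, $y\in\{0,1\}$. Apply it also to the sets $\mathcal U_l$. As observed by Kpotufe et al. (2015), these are nested and so have VC dimension at most 1. All these events hold together with probability at least $1-4\delta$.

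Set $c=\xi^2/(2A_0)$, and consider any level with $|T_l|\le ca/W$. Then $|T_l|\le a$ and $|T_l|A_0W/\xi\le\xi a/2$. Since the clusters of $T_l$ are disjoint,

$$\sum_{C\text{ good}}\mathrm{err}(C)\le(1+\xi)\sigma a\sum_{C\in T_l}\mu(C)+\frac{\xi a}2\le(\sigma+2\xi)a.$$

The bad clusters hold at most $2n\Gamma_l+\xi a/2$ points. So (4) holds with $g=\Gamma_l$, at all such levels simultaneously.

Now condition on the labeled sample and the tree. Choose a level that attains the infimum within a factor of two; if no level qualifies, there is nothing to prove. Apply Theorem 7 to the description given by Lemma 8. Since $k\le a$, we have $kb/a\le b$, and $L$ can be replaced by 1.

(b) If $a<12\xi^{-2}\ln(1/\delta)$, the trivial bound $n$ suffices. Otherwise choose, before sampling, a level that attains the infimum within a factor of two. The first sum in (4) is at most the number of pairs $(X_i,Y_i)$ in $\bigcup C\times\{y_C\}$, the union being over the good cells of $\mathcal P_l$. This number is binomial with mean at most $\sigma a$. The second sum is at most the number of $X_i$ in $\mathcal U_l$, which is binomial with mean $n\Gamma_l$. Lemma 8 and Theorem 7 complete the proof. ∎

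## 7. Analysis of the lower bounds

In this section $\epsilon\le1/128$, $\delta\le1/8$ and $a\ge1$. The first lemma shows that safety has a price on every input.

**Lemma 17.** *On every sample, tree and label vector, a safe labeler makes more than $q\triangleq\min\{n/2,\ln(1/\delta)/(24\epsilon)\}$ requests with probability at least $1/2$.*

**Proof.** Let $\pi$ be the probability that, on the label vector $y$, the labeler makes at most $q$ requests and at most $a$ mistakes. Obtain $y'$ from $y$ by flipping a uniformly random set of $\lfloor2a\rfloor+1\le3a$ labels. A given set of at most $q\le n/2$ indices avoids the flips with probability at least

$$(1-6\epsilon)^q\ge e^{-12\epsilon q}\ge\sqrt\delta.$$

If a run counted in $\pi$ avoids the flips, then the run on $y'$ with the same random bits has the same output. That output has more than $a$ mistakes on $y'$. Safety gives $\pi\sqrt\delta\le\delta$. So the probability of making at most $q$ requests on $y$ is at most $\sqrt\delta+\delta<1/2$. ∎

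The second lemma concerns a rare label hidden among many atoms. Let $\mu$ put mass $w$ on each of $x_1,\dots,x_M$, and its remaining mass on $x_0$. For $S\subseteq\{1,\dots,M\}$, let $P_S$ give label 1 to the atoms indexed by $S$ and label 0 to all others. Fix any tree on these atoms.

**Lemma 18.** *Suppose $128\le N\le\min\{M/2,a\}$ and $w=32\epsilon/N$. For every safe labeler there is a set $S$ with $|S|\le2N$ such that, under $P_S$, it makes at least $M/4$ requests with probability at least $1/2$.*

**Proof.** Put each index in $S$ independently with probability $p=N/M\le1/2$. Call an atom $x_i$, $i\ge1$, *heavy* if it occurs at least $nw/2$ times in the sample. Since $nw\ge32$, each atom fails to be heavy with probability at most $e^{-4}$. By Markov's inequality, at least $M/2$ atoms are heavy, except with probability $2e^{-4}$.

Condition on such a sample, on the labeler's random bits, and on a complete transcript with fewer than $M/4$ requests. At least $M/4$ heavy atoms have had no copy queried. Their labels are still independent Bernoulli$(p)$, while the output is now fixed.

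For each of these atoms, one of the two labels makes the output wrong on at least half of its copies, and that label has probability at least $p$. By Lemma 12, this happens for more than $N/8$ atoms, except with probability $e^{-N/32}\le e^{-4}$. The output then has more than $(N/8)(nw/4)=a$ mistakes.

Thus, on average over $S$, the probability of making fewer than $M/4$ requests and at most $a$ mistakes is at most $3e^{-4}$. Since $\mathbb P(|S|\le2N)\ge1/2$, some $S$ with $|S|\le2N$ makes this probability at most $6e^{-4}$. By safety, under this $P_S$ the probability of fewer than $M/4$ requests is at most $6e^{-4}+\delta<1/2$. ∎

Lemma 17 holds for every distribution, and a sum of two terms is at most twice the larger. So in both proofs below it suffices to establish the term that does not involve $\delta$. Lemma 17 already covers that term whenever it is $O(1/\epsilon)$.

### 7.1. Proof of Theorem 9

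Let

$$H=\min\Big\{n,\ \inf_{l\ge1}\big\{k_l+(n+k_l/\epsilon)[g_l]_{64\epsilon}\big\}\Big\}.$$

If $a<128$ or $H<2^{17}$, then $H=O(1/\epsilon)$, and a distribution with constant labels suffices. Otherwise let $M\ge256$ be the largest power of two that is at most $H/512$. Set $N=\min\{M/2,a\}$ and $w=32\epsilon/N$. Then

$$Mw=\max\{64\epsilon,\ 32M/n\}\le1/2,$$

so the atoms of Lemma 18 are well defined.

*The tree.* Let $K_l$ be the largest power of two that is at most $k_l-1$, so that $2K_l\ge k_l$. Let $\mathcal P_0$ be the trivial partition. For $l\ge1$, let $\mathcal P_l$ consist of $\{x_0\}$ and $\min\{M,K_l\}$ equal consecutive blocks of $x_1,\dots,x_M$.

Give two distinct atoms distance $2^{-l}$, where $l$ is the last level at which they share a cell. This is a finite ultrametric of diameter 1, and it embeds isometrically in a finite-dimensional space with the sup norm. Cells of $\mathcal P_l$ have diameter at most $2^{-l}$, and every set of diameter at most $2^{-l}$ lies in one such cell. Hence $\Gamma_l$ is at most the mass of the cells of $\mathcal P_l$ that contain both labels.

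*The impure mass.* Let $|S|\le2N$. We check that $\Gamma_l\le g_l$ under $P_S$. If $K_l\ge M$, then $\Gamma_l=0$. Otherwise $k_l\le2K_l\le M\le H/2$, so the definition of $H$ forces

$$g_l>64\epsilon\qquad\text{and}\qquad g_l\ge\frac H{2(n+k_l/\epsilon)}.$$

At most $2N$ blocks meet $S$, so $\Gamma_l\le Mw\min\{1,4N/k_l\}$. If $N=M/2$, this is at most $64\epsilon<g_l$. If $N=a$, it equals

$$\min\Big\{\frac{32M}n,\ \frac{128M\epsilon}{k_l}\Big\}\le\frac{256M}{n+k_l/\epsilon}\le g_l.$$

Lemma 18 now gives a lower bound of $M/4\ge H/4096$ requests. ∎

### 7.2. Proof of Theorem 11(b)

Let $H=\min\{a,\epsilon^{-\kappa/\alpha}\}$. Choose $0<c_1\le1$ with $32\cdot12^\alpha(2c_1)^{\alpha/\kappa}\le1/2$, and set $N_0=c_1H$. If $\alpha\ge\kappa$ or $N_0<256$, Lemma 17 suffices. Otherwise define

$$u=12^{-\alpha}(2N_0)^{-\alpha/\kappa},\qquad p=\frac{32\epsilon}u,\qquad M=\Big\lfloor\frac{N_0}p\Big\rfloor,\qquad N=pM,\qquad w=\frac uM.$$

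Then $u<1$, and $p\le1/2$ because $H^{\alpha/\kappa}\le1/\epsilon$. Also $N_0/2\le N\le N_0\le a$ and $w=32\epsilon/N$. So the hypotheses of Lemma 18 hold.

*The tree.* Let $j=\lceil M^{1/\kappa}\rceil$. In $\mathbb R^{\kappa+1}$ with the sup norm, place $x_1,\dots,x_M$ at distinct points of the grid

$$\Big\{0,\tfrac1{2j},\dots,\tfrac{j-1}{2j}\Big\}^\kappa\times\{0\},$$

and let $x_0=(0,\dots,0,1)$. For $l\ge1$, let $\mathcal P_l$ consist of $\{x_0\}$ and the nonempty traces on the other atoms of the half-open dyadic cubes of side $2^{-l}$. Then $|\mathcal P_l|\le1+2^{\kappa(l-1)}\le2^{\kappa l}$.

*Probabilistic Lipschitzness.* Let $h$ be the labeling of a set $S$ with $|S|\le2N$. For $r\le1/(2j)$ we have $\Lambda_h(r)=0$. For $1/(2j)<r\le1$, every point counted by $\Lambda_h(r)$ lies in an open ball of radius $r$ around an atom of $S$. Such a ball misses $x_0$, and contains at most $(4jr+1)^\kappa\le(6jr)^\kappa\le(12r)^\kappa M$ atoms. Since $\min\{1,t\}\le t^{\alpha/\kappa}$ for $t\ge0$,

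$$\Lambda_h(r)\le u\min\{1,\ 2N_0(12r)^\kappa\}\le u\,(2N_0)^{\alpha/\kappa}(12r)^\alpha=r^\alpha.$$

Lemma 18 therefore gives a lower bound of

$$\frac M4\ge\frac{N_0u}{256\,\epsilon}=\Omega\big(H^{1-\alpha/\kappa}/\epsilon\big)$$

requests, as required. ∎

## Appendix A. Labeling Error

**Proof of Theorem 4.** Fix the sample, tree and labels. The output can have more than $a$ mistakes only if some call to Check accepts such a labeling.

Consider a call in the round with $Q=2^jQ_0$, and condition on everything that precedes it. If the labeling has more than $a$ mistakes, the number of mistakes drawn is binomial with mean at least $\epsilon Q$. By Lemma 12, the call accepts with probability at most

$$e^{-\gamma^2\epsilon Q/2}\le(\delta/8)^{2^j}\le2^{-j}\delta/8.$$

Each round makes at most two calls. Summing over $j\ge0$ bounds the probability of a wrong acceptance by $\delta/2$. ∎
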